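# Locally adaptive thresholding without a partition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An array of $n$ means is observed in Gaussian white noise of known variance, and its sparsity varies with position. Tree-based methods choose a partition and fit a threshold in each part. We show that no partition has to be chosen. One estimator can do nearly as well on a region as the best rule for that region, for every member of a large family of overlapping regions at once.

For arbitrary means, we compare with hard, soft and Laplace posterior median rules whose thresholds are at most $6\sqrt{\log n}$. The largest excess loss over all rectangles and all these rules has expectation $O((\log n\,\log\log n)^2)$. In fixed dimension, order $(\log n)^2$ is unavoidable.

For means in a known bounded interval, we compare with the best of all coordinatewise rules in each region and find the minimax regret up to constants. Against the best partition of a $d$-dimensional array into $k$ rectangles, with $k\ge 6d-3$ and $n/k$ large, it is $k\log^2(n/k)/\log\log(n/k)$. This exceeds the regret for a known partition into $k$ equal parts by a factor of order $\log\log(n/k)$. For bounded means and a general family of regions, regret $o(n)$ in every region is possible if and only if the Vapnik–Chervonenkis dimension is $o(n)$.

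*Key words and phrases.* Compound decision; Empirical Bayes; Locally adaptive; Minimax regret; Sleeping experts; Thresholding.

## 1. Introduction

Many denoising problems reduce to estimating $\mu=(\mu_i)_{i\in I}$ from
$$X_i=\mu_i+\epsilon_i,\qquad i\in I, \tag{1}$$
where $|I|=n$ and the $\epsilon_i$ are independent $N(0,1)$. Empirical Bayes methods such as EbayesThresh (Johnstone and Silverman 2004) learn from the whole sample how strongly each observation should be shrunk. When $i$ records a position in a signal or image, the whole sample may be the wrong reference group, because the right threshold differs from place to place.

Evers and Heaton (2009) addressed this with TreeThresh, which splits $I$ recursively into rectangles, prunes the tree and applies EbayesThresh in each leaf. They proved consistency of the local mixing weights for a class of recursive partitions. Their theorem does not cover pruning and does not bound the error in $\mu$. It leaves open the question behind the method: how close can one come to an oracle that knows the best partition and the best rule for each part?

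There is also a more demanding question. Each observation lies in many plausible regions, and these call for different thresholds. Deciding which other cases are relevant to a given one is a long-standing difficulty of empirical Bayes (see Efron 2008). Can one estimator serve all the regions, when each judges it only by the error on its own coordinates?

We show that it can. For arbitrary means, the excess loss on every rectangle over that rectangle's best threshold is $O((\log n\,\log\log n)^2)$, and the power of $\log n$ cannot be reduced. For means in a known bounded interval we allow the oracle any coordinatewise rule, and we determine the minimax regret up to constants. Adding regional bounds gives a bound against every partition into rectangles, including those that no tree produces.

Earlier theory concerns the total risk. SureShrink comes within $\sqrt n$, up to logarithms, of the best global soft threshold (Donoho and Johnstone 1995). Jiang and Zhang (2009) compete with the best global coordinatewise rule. For independent means with a common compactly supported prior, the minimax regret has order $(\log n/\log\log n)^2$ (Polyanskiy and Wu 2021; Chen and Wu 2026). Side information is used by Ignatiadis and Wager (2019), Banerjee et al. (2020) and Ghosh et al. (2025), and Moon and Weissman (2009) treat switching rules for discrete data. We know of no earlier polylogarithmic regret bound in (1) that holds on overlapping regions simultaneously, and no sharp rate for an unknown partition.

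Guarantees on overlapping groups are familiar in online prediction, through sleeping experts (Freund et al. 1997; Hazan and Seshadhri 2009; Blum and Lykouris 2020), and we use that device. In our problem, however, the loss is never observed, and each rule acts on the very observation from which its loss must be estimated. Most of the work lies in controlling this estimate.

Section 2 defines the oracles and section 3 gives the algorithms. The theorems are stated in section 4 and applied to wavelets in section 5. Section 6 describes the examples behind the lower bounds, and section 7 concludes. Proofs are in the appendices.

## 2. Thresholding and the regional oracle

Throughout, $n\ge16$ and $\mu$ is fixed. A *region* is a subset of $I$ and a *rule* is a Borel function $\delta:\mathbb R\to\mathbb R$. When $I=\prod_{j=1}^d\{1,\dots,n_j\}$, a *rectangle* is a product of intervals. There are at most $n^2$ rectangles. The losses of an estimator and of a rule on a region $R$ are
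$$L_R(\hat\mu)=\sum_{i\in R}(\hat\mu_i-\mu_i)^2,\qquad L_R(\delta)=\sum_{i\in R}(\delta(X_i)-\mu_i)^2 .$$

Let $\mathcal T$ consist of the following rules:

- hard and soft thresholding at any level in $[0,6\sqrt{\log n}]$;
- for any $w\in[1/n,1]$, the posterior median under the prior that is zero with probability $1-w$ and otherwise has density $\frac14e^{-|u|/2}$.

This class contains every rule available to TreeThresh with its Laplace prior.

A stronger benchmark, due to Robbins (1951), allows all rules. Write $\phi$ and $\Phi$ for the standard normal density and distribution function. For a prior $G$ put
$$M_G(x)=\int e^{ux-u^2/2}\,dG(u),\qquad f_G=\phi M_G,\qquad \delta_G=M_G'/M_G .$$
Then $f_G$ is the marginal density and $\delta_G$ is the posterior mean. If $G_R$ is the empirical distribution of $(\mu_i)_{i\in R}$, then
$$EL_R(\delta)-EL_R(\delta_{G_R})=|R|\int(\delta-\delta_{G_R})^2f_{G_R}. \tag{2}$$
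So $\delta_{G_R}$ is the best rule for $R$, and the *regret* of $\hat\mu$ on $R$ is
$$\operatorname{Reg}(R)=EL_R(\hat\mu)-EL_R(\delta_{G_R}).$$
The empty region has regret zero and is ignored by the algorithms. With this benchmark we assume $\mu\in[-A,A]^n$ for a known $A>0$.

Define the increasing function
$$\ell(m)=\frac{\log(m+16)}{\log\log(m+16)},\qquad m\ge1 .$$
Polyanskiy and Wu (2021, Theorem 1 and Proposition 3) proved that, for $n\ge n_0(A)$, every estimator satisfies
$$\sup_{\mu\in[-A,A]^n}\operatorname{Reg}(I)\ge c\,\ell(n)^2. \tag{3}$$

The positive constants $c,C$ may change between occurrences. They are absolute in the results for arbitrary means. Elsewhere they may depend on $A$, and in Theorem 4 also on $d$. The symbol $\asymp$ denotes equality up to such constants.

## 3. Thresholding with overlapping regions

We visit the indices in a fixed order. At each index we average the rules proposed by the regions containing it. A region gains weight when its own proposal appears to have done better than the average.

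### 3.1. Arbitrary means

Write a rule as $\delta(x)=x+\psi(x)$. Its loss is $\epsilon^2+\psi(X)^2+2\epsilon\psi(X)$. Stein (1981) replaces the unobservable $\epsilon\psi(X)$ by $\psi'(X)$. This fails for hard thresholding. Even for soft thresholding, the resulting estimate of the loss difference between two close thresholds is too variable for our purpose.

We therefore replace differentiation by a convolution. Put
$$N=40\log n,\qquad Q=N(\log N)^2,\qquad \Lambda\psi=\kappa*\psi,$$
where $\kappa$ is the real function with Fourier transform
$$\hat\kappa(\xi)=\int\kappa(x)e^{-\mathrm i\xi x}dx=\mathrm i\xi\left[1-\exp\{-N\operatorname{sech}(\xi/\sqrt N)\}\right]. \tag{4}$$

Let $\mathcal R$ be a family of regions and $\mathcal D$ a finite family of rules. Let $\eta=c_0/Q$, where $c_0$ is a sufficiently small absolute constant.

**Algorithm 1.**

1. Give each pair $e=(R,\delta)\in\mathcal R\times\mathcal D$ the weight $W_e=1$, and put $\psi_e(x)=\delta(x)-x$.
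2. For each $i$ in turn, using only the pairs whose region contains $i$:
   - i. Normalize their weights to probabilities $p_e$. Put $\bar\psi=\sum p_e\psi_e$ and $\Delta_e=\bar\psi-\psi_e$.
   - ii. Set $\hat\mu_i=X_i+\bar\psi(X_i)$.
   - iii. Multiply $W_e$ by $\exp(\eta Y_e)$, where
$$Y_e=\left(\bar\psi^2-\psi_e^2+2\Lambda\Delta_e+\tfrac12\Delta_e^2\right)(X_i). \tag{5}$$

In both algorithms we set $\hat\mu_i=X_i$ if no region contains $i$. Once each rule and its convolution have been evaluated at the data, Algorithm 1 takes $O(n+|\mathcal D|\sum_R|R|)$ operations.

### 3.2. Bounded means

For Robbins' benchmark, each region first learns a rule of its own. These rules are smooth, so we can use Stein's estimate
$$U(\delta,x)=(\delta(x)-x)^2+2\delta'(x)-1.$$
Choose numbers $\pi_R>0$ with $\sum_R\pi_R\le1$, and accuracy parameters $m_R\ge1$. Put $\eta_R=c_1/\ell(m_R)$. Here $c_1$ is small and $C_1$ below is large, both depending only on $A$.

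**Algorithm 2.**

1. Assign each index to $I_0$ or $I_1$ by an independent fair coin.
2. For each $R$, choose measurably a prior $\hat G_R$ on $[-A,A]$ that maximizes $\sum_{i\in R\cap I_1}\log f_G(X_i)$ to within 1. Put $\delta_R=\delta_{\hat G_R}$ and $W_R=\pi_R$.
3. For each $i\in I_0$ in turn, using only the regions containing $i$:
   - i. Take probabilities $p_R\propto\eta_RW_R$ and put $\bar\delta=\sum p_R\delta_R$.
   - ii. Set $\hat\mu_i=\bar\delta(X_i)$.
   - iii. Multiply $W_R$ by $\exp\{\eta_R[U(\bar\delta,X_i)-U(\delta_R,X_i)]-C_1/m_R\}$.
4. Repeat steps 2 and 3 with $I_0$ and $I_1$ exchanged.

Averaging the output over the coins cannot increase the risk on any region.

Several ingredients are borrowed. Exponential weighting of risk estimates appears in Leung and Barron (2006), and a nearly unbiased substitute for Stein's formula in Chen et al. (2025). The quadratic correction in (5) is in the spirit of Wintenberger (2017). The tilting by $\eta_R$ follows Gaillard et al. (2014).

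## 4. Theoretical properties

The first theorem concerns the realized loss. It assumes nothing about $\mu$ and no continuity of the rules.

**Theorem 1 (Simultaneous oracle inequality).** *Suppose $\sup_x|\delta(x)-x|\le6\sqrt{\log n}$ for all $\delta\in\mathcal D$. For every $\mu\in\mathbb R^n$ and $s>0$, with probability at least $1-e^{-s}$, Algorithm 1 satisfies*
$$L_R(\hat\mu)\le L_R(\delta)+C\log n\,(\log\log n)^2\{1+\log(|\mathcal R||\mathcal D|)+s\}$$
*for all $R\in\mathcal R$ and all $\delta\in\mathcal D$. This remains true if membership of $i$ in a region may depend on the observations visited before $i$.*

**Theorem 2 (Local thresholding).**

*i. There is a set $\mathcal D\subset\mathcal T$ of at most $Cn^3$ rules for which Algorithm 1 satisfies, for every $\mathcal R$ and every $\mu\in\mathbb R^n$,*
$$E\,\Xi\le C\log n\,(\log\log n)^2\log(n|\mathcal R|),\qquad \Xi=\sup_{R\in\mathcal R,\ \delta\in\mathcal T}\{L_R(\hat\mu)-L_R(\delta)\}_+ .$$
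*For the family of all rectangles, in any dimension, $E\,\Xi\le C(\log n\,\log\log n)^2$.*

*ii. Let $I$ be a $d$-dimensional array with $n$ sufficiently large. For every estimator there are $\mu\in\mathbb R^n$, a rectangle $R$ and a hard thresholding rule $\delta\in\mathcal T$ with*
$$EL_R(\hat\mu)-EL_R(\delta)\ge (c/d)(\log n)^2 .$$

The supremum in part i is inside the expectation, so the competitor may be chosen after seeing the data. Suppose $\tilde\mu$ partitions $I$ into $\tilde k$ regions from $\mathcal R$ and applies a rule from $\mathcal T$ in each. Its choices may depend in any way on $X$ and $\mu$. Then
$$\|\hat\mu-\mu\|^2\le\|\tilde\mu-\mu\|^2+\tilde k\,\Xi . \tag{6}$$
This covers TreeThresh with its Laplace prior, under any splitting, stopping and pruning scheme. With $\tilde k=1$, it bounds what is lost when position carries no information.

We now turn to bounded means. The minimax regional regret of a family is
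$$\rho(\mathcal R)=\inf_{\hat\mu}\ \sup_{\mu\in[-A,A]^n}\ \max_{R\in\mathcal R}\operatorname{Reg}(R).$$

**Theorem 3 (Capacity).**

*i. For $n\ge n_0(A)$ and $2\le M\le2^n$,*
$$\max_{|\mathcal R|\le M}\rho(\mathcal R)\asymp\ell(n)^2+\ell\!\left(\frac n{\log M}\right)\log M .$$

*ii. If $\mathcal R$ has Vapnik–Chervonenkis dimension $V\ge1$, then*
$$c\,V^2/n\le\rho(\mathcal R)\le C\{\ell(n)^2+V\,\ell(n/V)\log(en/V)\}.$$
*Hence, along any sequence of families, $\rho(\mathcal R)=o(n)$ if and only if $V=o(n)$.*

*Algorithm 2 attains both upper bounds.*

By part i and (3), as many as $\exp\{\ell(n)\}$ arbitrary regions can be served with the same order of regret as the single region $I$. Evers and Heaton observed that their consistency theorem needs some limit on the supply of regions. Part ii identifies the exact limit for regional regret.

Finally, let $\mathbb P_k$ be the set of all partitions of a $d$-dimensional array into at most $k$ rectangles, and put
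$$\operatorname{Reg}_k=E\|\hat\mu-\mu\|^2-\min_{\mathcal P\in\mathbb P_k}\sum_{R\in\mathcal P}EL_R(\delta_{G_R})=\max_{\mathcal P\in\mathbb P_k}\sum_{R\in\mathcal P}\operatorname{Reg}(R).$$

**Theorem 4 (The price of an unknown partition).** *Run Algorithm 2 on all rectangles, with $\pi_R=2^{-d}/(n|R|^2)$ and $m_R=|R|$. For every $\mu\in[-A,A]^n$, every rectangle $R$ and every $1\le k\le n$,*
$$\operatorname{Reg}(R)\le C\,\ell(|R|)\log n,\qquad \operatorname{Reg}_k\le C\,k\,\ell(n/k)\log(en/k).$$
*Conversely, if $n\ge n_0(A)$ and $6d-3\le k\le n$, every estimator satisfies*
$$\sup_{\mu\in[-A,A]^n}\operatorname{Reg}_k\ge c\,k\,\ell(n/k)\log(en/k).$$

The estimator does not use $k$. For comparison, suppose a partition into $k$ parts of equal, large size is given in advance. The minimax regret against that partition has order $k\,\ell(n/k)^2$. The upper bound is Theorem 3 applied in each part, and the lower bound is (3) under independent least favourable priors. Not knowing the partition therefore multiplies the regret by a factor of order $\log\log(n/k)$.

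## 5. Thresholding of wavelet coefficients

An orthonormal wavelet transform turns equispaced regression with Gaussian errors of known variance into (1) and preserves squared error. Evers and Heaton considered two ways of localizing the threshold. One partitions each level separately. The other partitions the original domain and carries the partition across levels.

Let $\mathcal R$ contain all rectangles within each array of coefficients, so that $|\mathcal R|\le n^2$. Both schemes then produce partitions into members of $\mathcal R$. By (6), one run of Algorithm 1 matches both, up to $\Xi$ for each rectangle of coefficients that they use.

Regions may also be defined by the data. Visit the coefficients from coarse levels to fine. The last sentence of Theorem 1 then permits regions such as "the coefficients in this rectangle whose observed parent exceeds 3 in modulus". The proof of Theorem 2(i) applies unchanged to such regions. Adding polynomially many of them alters only the constant in the bound $E\,\Xi=O((\log n\,\log\log n)^2)$.

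## 6. Examples

The lower bounds rest on one construction. A stretch of the sequence is cut into $J$ blocks of length $b$, and one block is chosen uniformly. The means are drawn independently, from $G_1$ in that block and from $G_0$ elsewhere. The block stays hidden while its total divergence from the background is below a small multiple of $\log J$. We seek priors for which knowing the block is worth as much as possible per unit of divergence.

### 6.1. A sparse block

Let $a=\frac12\sqrt{\log n}$, $t=3a/2$ and $w=4e^{-a^2}$. Under $G_0$ the mean is zero. Under $G_1$ it equals $a$ with probability $w$ and is zero otherwise.

The divergence per observation is $O(\phi(t)/a)$. Inside the block, hard thresholding at $t$ improves on the zero estimate by about $3a\phi(t)$ per observation. The ratio is at least of order $a^2$, and $\log J$ supplies the second logarithm in Theorem 2(ii).

### 6.2. A block with bounded means

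Let $D$ be odd and $0\le\tau\le1$. For each $s\in\{-1,1\}^D$, give the point $u=(A/D)\sum_js_j$ mass proportional to $e^{u^2/2}(1+\tau\prod_js_j)$. By the symmetry $s\mapsto-s$, the normalizing constant does not depend on $\tau$.

Let $G_0$ be this prior with $\tau=0$, and let $G_1$ be this prior with some $\tau>0$. Since $M_{G_1}(x)\propto\cosh^D(Ax/D)+\tau\sinh^D(Ax/D)$,
$$f_{G_1}(x)/f_{G_0}(x)=1+\tau\tanh^D(Ax/D). \tag{7}$$
The gain per unit of divergence is at least of order $D$, and $D$ can be of order $\ell(b)$. Chen and Wu (2026, Theorem 2) showed that pairs with such a ratio exist. The form (7) lets us tune the divergence freely.

## 7. Conclusion

Local adaptation does not require a decision about where the signal changes. For arbitrary means, one estimator matches the best threshold on every rectangle, with an excess that is optimal in fixed dimension up to a factor $(\log\log n)^2$. For bounded means, the regret against the best partition is determined up to constants.

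We have not closed the $(\log\log n)^2$ gap. Our results assume a known noise level, and we have not tuned the constants for practical use. They do not show that greedy splitting and pruning attain the same bounds.

## Appendix A. Proofs of Theorems 1 and 2(i)

**Lemma 1.** *Let $\psi$ be Borel with $|\psi|\le2\sqrt N$, and let $X=u+\epsilon$ with $u\in\mathbb R$. Then*

*(a) $\sup|\Lambda\psi|\le CQ$;*

*(b) $|E\Lambda\psi(X)-E\epsilon\psi(X)|\le C/n$;*

*(c) $E(\Lambda\psi(X))^2\le CQ\,E\psi(X)^2+C/n$.*

*Proof.* For $z=a+\mathrm ia'$ with $|a'|\le1$, we have $\operatorname{Re}\cosh z\ge e^{|a|}/4$. Thus $\operatorname{sech}z$ has positive real part and modulus at most $4e^{-|a|}$. Since $|1-e^{-y}|\le\min(2,|y|)$ for $\operatorname{Re}y\ge0$,
$$|\hat\kappa(\sqrt Nz)|\le\sqrt N(1+|a|)\min(2,4Ne^{-|a|}).$$
So $\hat\kappa$ is analytic on the strip $|\operatorname{Im}\xi|\le\sqrt N$, and $|\hat\kappa|^2\le CQ$ there. The integral of $|\hat\kappa|$ along any horizontal line of the strip is at most $CQ$. Moving the contour in the inversion formula gives
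$$|\kappa(x)|\le CQe^{-\sqrt N|x|}, \tag{8}$$
which proves (a).

The difference in (b) is $|(g*\psi)(u)|$, where $g=\phi'-\phi*\kappa$. Its transform is
$$\hat g(\xi)=\mathrm i\xi\exp\{-\xi^2/2-N\operatorname{sech}(\xi/\sqrt N)\}.$$
For real $\xi$ we have $\xi^2/4+N\operatorname{sech}(\xi/\sqrt N)\ge N/4$. Hence $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)\le C\sqrt Ne^{-N/4}$, which proves (b).

For (c), translation invariance lets us take $u=0$. By (a), the event $|X|>\sqrt N/2$ contributes at most $CQ^2e^{-N/8}\le C/n$. Off this event, (8) shows that the part of $\psi$ outside $[-\sqrt N,\sqrt N]$ changes $\Lambda\psi(X)$ by at most $CQe^{-N/2}$. We may therefore discard that part.

For $|b|<\sqrt N$, the transform of $e^{-bx}\kappa(x)$ is $\hat\kappa(\xi-\mathrm ib)$. By Plancherel's theorem, every bounded $v$ with compact support satisfies
$$\|e^{-bx}\Lambda v\|_2\le C\sqrt Q\,\|e^{-bx}v\|_2 . \tag{9}$$
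Put $\varphi(x)=e^{-x^2/4}$, $H_j=[j-\frac12,j+\frac12)$ and $\psi_k=\psi1_{H_k}$. On $H_j$, the ratio of $\varphi(x)$ to $\varphi(j)e^{-b(x-j)}$ lies between $\exp\{\pm(\frac12|b-j/2|+\frac1{16})\}$.

For integers $|j|,|k|\le\sqrt N+\frac12$, choose $b=(j+k)/4-\operatorname{sign}(j-k)$. Then $|b|<\sqrt N$,
$$\frac{\varphi(j)}{\varphi(k)}e^{b(j-k)}=e^{-|j-k|},\qquad \max(|b-j/2|,|b-k/2|)\le\frac{|j-k|}4+1 .$$
So (9) gives
$$\|\varphi1_{H_j}\Lambda\psi_k\|_2\le C\sqrt Q\,e^{-3|j-k|/4}\|\varphi\psi_k\|_2 .$$
Young's convolution inequality on the integers now yields $\int_{|x|\le\sqrt N/2}(\Lambda\psi)^2\varphi^2\le CQ\int\psi^2\varphi^2$. Since $\varphi^2\propto\phi$, this proves (c). ∎

*Proof of Theorem 1.* Consider the step at $i$, and let $E_i$ denote expectation given the earlier observations. The active pairs and the functions $\Delta_e$ are then fixed, even when the regions depend on those observations. Also $|\Delta_e|\le2\sqrt N$. All functions below are evaluated at $X_i$.

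By Lemma 1 and the linearity of $\Lambda$,
$$|Y_e|\le CQ,\qquad E_iY_e^2\le CQ\,E_i\Delta_e^2+C/n,\qquad\sum p_eY_e=-\tfrac12\sum p_e\Delta_e^2 .$$
Use $e^y\le1+y+y^2$ for $|y|\le1$. If $c_0$ is small, the negative mean absorbs the second moment, and $\sum p_eE_ie^{\eta Y_e}\le1+C/n$. Inactive weights do not change. With $M=|\mathcal R||\mathcal D|$, it follows that
$$E\sum_{e=(R,\delta)}\exp\Big(\eta\sum_{i\in R}Y_{e,i}\Big)\le CM . \tag{10}$$

The actual loss difference at $i$ is
$$(\epsilon_i+\bar\psi)^2-(\epsilon_i+\psi_e)^2=Y_e+Z_e,\qquad Z_e=2(\epsilon_i\Delta_e-\Lambda\Delta_e)-\tfrac12\Delta_e^2 .$$
Lemma 1(b) gives $E_iZ_e\le-\frac12E_i\Delta_e^2+C/n$. For small $c_0$ we have $\eta|Z_e|\le\frac12+|\epsilon_i|/(2\sqrt N)$. The event $|\epsilon_i|>\sqrt N$ therefore contributes at most $C/n$ to $E_i(e^{\eta Z_e}-1-\eta Z_e)$.

Off that event, $\eta|Z_e|\le1$ and $Z_e^2\le CN\Delta_e^2+C(\Lambda\Delta_e)^2$. By Lemma 1(c),
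$$E_ie^{\eta Z_e}\le1-(\eta/2-C\eta^2Q)E_i\Delta_e^2+C/n\le1+C/n .$$
So (10) also holds with $Z$ in place of $Y$. Since $e^{(y+z)/2}\le(e^y+e^z)/2$,
$$E\sum_{R,\delta}\exp\left[\tfrac\eta2\{L_R(\hat\mu)-L_R(\delta)\}\right]\le CM .$$
Markov's inequality completes the proof. ∎

*Proof of Theorem 2(i).* Put $T=6\sqrt{\log n}$. The posterior median $\delta_w$ is odd. For $x>0$, direct integration shows that it is the positive solution $m$ of
$$\Phi(x-\tfrac12-m)=2\phi(x-\tfrac12)(1/w-1)+z(x),\qquad z(x)=\tfrac12\{\Phi(x-\tfrac12)+e^x\Phi(-x-\tfrac12)\},$$
and that it is zero if there is no such solution. Here $0.15\le z(x)\le\frac12$, the upper bound following from monotonicity of Mills' ratio.

At a solution, $y=x-\frac12-m$ therefore lies in $[-1.1,\,x-\frac12]$, and
$$|\partial m/\partial(1/w)|=2\phi(x-\tfrac12)/\phi(y)\le4 .$$
If $x>\frac12+2\sqrt{\log n}$, the right side of the equation is at most $0.55$, so $|\delta_w(x)-x|\le1$. It follows that every rule in $\mathcal T$ has $|\delta(x)-x|\le T$ for all $x$.

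Form $\mathcal D$ by restricting the thresholds and $1/w$ to grids of spacing $n^{-2}$. Integrating the tail bound in Theorem 1 proves the claim with $\mathcal D$ in place of $\mathcal T$. It remains to bound the effect of rounding to the grid.

For soft thresholds and posterior medians, rounding changes any $L_R(\delta)$ by at most $8n^{-2}\sum_i(|\epsilon_i|+T)$. This has bounded expectation.

For hard thresholds the change is at most $K\max_i(|\epsilon_i|+T)^2$, where $K$ is the largest number of the $|X_i|$ in one grid cell. Each $|X_i|$ falls in a given cell with probability at most $n^{-2}$. So $P(K\ge6)\le(Tn^2+1)n^{-6}$, and since $K\le n$ we have $EK^2\le C$. By Cauchy–Schwarz, the expected change is $O(\log n)$. ∎

## Appendix B. Proofs of the upper bounds in Theorems 3 and 4

Every prior $G$ on $[-A,A]$ satisfies
$$|\delta_G|\le A,\qquad0\le\delta_G'\le A^2,\qquad e^{-A|x|-A^2/2}\le M_G(x)\le e^{A|x|}.$$
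The next lemma follows the method of Chen and Wu (2026, Lemma 9 and Remark 1).

**Lemma 2.** *Fix $B\ge1$. Let $\omega>0$ be continuously differentiable, with $\omega(0)\le B$ and $|\omega'(x)/\omega(x)+x|\le B$. Let $g(x)=\int e^{ux}d\nu(u)$, where $\nu$ is a signed measure on $[-B,B]$ of total variation at most $B$. Then for all $m\ge1$,*
$$\int g'^2\omega\le C\ell(m)\int g^2\omega+C/m,\qquad C=C(B).$$

*Proof.* Work in $L^2(\omega)$. Let $q_j$ be the orthonormal polynomials, with $a_j=\langle xq_j,q_{j-1}\rangle>0$. Write $-\omega'/\omega=x+\beta(x)$. Integration by parts gives
$$q_j'=a_jq_{j-1}+\Pi_{j-1}(\beta q_j),$$
where $\Pi_{j-1}$ projects onto polynomials of degree at most $j-1$.

Comparing leading coefficients gives $\langle q_j',q_{j-1}\rangle=j/a_j$. Hence $j/a_j\ge a_j-B$, and $a_j\le\sqrt j+B$. Each projected term has norm at most $B$. By Cauchy–Schwarz, every polynomial $p$ of degree at most $D$, with $D\ge1$, satisfies $\|p'\|\le C\sqrt D\|p\|$.

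Let $p$ be the Taylor polynomial of $g$ at zero of degree $D=\lceil K\ell(m)\rceil$. Then
$$|g-p|+|g'-p'|\le C(B|x|)^De^{2B|x|}/D!. \tag{11}$$
We have $\omega(x)\le Be^{B|x|-x^2/2}$ and $\ell(m)\log\ell(m)\ge\frac12\log(m+16)$. So for a large constant $K\ge7$,
$$\|g-p\|^2+\|g'-p'\|^2\le C^D/D!\le m^{-6}. \tag{12}$$
The triangle inequality finishes the proof. ∎

For priors $G,H$ on $[-A,A]$, write $\delta_G-\delta_H=g/(M_GM_H)$ with $g=M_G'M_H-M_GM_H'$. The derivative of this difference is $g'/(M_GM_H)-(\delta_G-\delta_H)(\delta_G+\delta_H)$. Apply Lemma 2 with $\omega(x)=\phi(x-u)/\{M_G(x)M_H(x)\}^2$. For $X\sim N(u,1)$, $|u|\le A$ and $m\ge1$, this gives
$$E(\delta_G'-\delta_H')^2(X)\le C\ell(m)\,E(\delta_G-\delta_H)^2(X)+C/m . \tag{13}$$

The next lemma treats one region. It is a version, for fixed means, of the rate that Chen and Wu (2026) obtained for identically distributed means. Write $r(\delta,u)=E(\delta(u+\epsilon)-u)^2$.

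**Lemma 3.** *The rule $\delta_R$ fitted in step 2 of Algorithm 2 satisfies*
$$E\sum_{i\in R\cap I_0}\{r(\delta_R,\mu_i)-r(\delta_{G_R},\mu_i)\}\le C\ell(|R|)^2 .$$

*Proof.* Put $m=|R|$, which we may assume large, and $\sigma_i=1\{i\in I_1\}$. Sums are over $R$. Write $f_0,M_0,\delta_*$ for $f_{G_R},M_{G_R},\delta_{G_R}$, and $\|\cdot\|$ for the norm of $L^2(f_0)$. Let $h=f_{\hat G_R}/f_0-1$. The bounds on $M_G$ give $\|h\|\le C$.

*Step 1: reduction to finite dimension.* Take $D$ as in Lemma 2 with $\omega=\phi/M_0$, and put $x_m=A+3\sqrt{\log m}$. Let $\mathcal V=\{p/M_0:\deg p\le D\}$. For every $G$ on $[-A,A]$, the function $f_G/f_0-1$ is within $m^{-3}$ of an element of $\mathcal V$, both in norm and uniformly on $|x|\le x_m$. This follows from (12) and (11), because $(Cx_m/D)^D=m^{-K/2+o(1)}$.

Let $\mathbf b(x)$ be the vector of an orthonormal basis of $\mathcal V$. If $\|p/M_0\|=1$, then $\int_{-\sqrt D}^{\sqrt D}p^2\le C^D$. Expanding in Legendre polynomials on this interval gives $|p(x)|\le C^D(1+|x|/\sqrt D)^D\le C^De^{\sqrt D|x|}$. Hence
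$$|\mathbf b(x)|^2\le C^De^{x^2/50},\qquad C^D=m^{o(1)} .$$
Thus $\tilde{\mathbf b}=\mathbf b\,1\{|x|\le x_m\}$ satisfies $|\tilde{\mathbf b}|^2\le m^{1/4}$ and $\int\tilde{\mathbf b}\tilde{\mathbf b}^\top f_0\succeq\frac12\mathrm{Id}$.

We use the matrix Chernoff bound (Tropp 2012). It concerns a sum of independent positive semidefinite matrices of order $D+1$, each of norm at most $a$, whose mean is at least $\lambda\,\mathrm{Id}$. The least eigenvalue of the sum is below $\lambda/2$ with probability at most $(D+1)e^{-\lambda/(8a)}$. Taking $a=m^{1/4}$ and $\lambda=m/4$, we find that with probability at least $1-1/m$,
$$\max_i|X_i|\le x_m,\qquad\sum\sigma_i\mathbf b(X_i)\mathbf b(X_i)^\top\succeq\tfrac m8\mathrm{Id}. \tag{14}$$

Put $S=\sum\sigma_i\tilde{\mathbf b}(X_i)-\frac m2\int\tilde{\mathbf b}f_0$. This vector is centred, and $E|S|^2\le m(D+1)$. Hoeffding's inequality in each coordinate gives $P(|S|>cm^{3/4})\le1/m$ for any fixed $c$ and large $m$.

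*Step 2: the likelihood.* Let $h_1=\min(1,m^{-1/4}/\|h\|)\,h$. This corresponds to a mixture of $\hat G_R$ and $G_R$, so it has an approximant $v\in\mathcal V$. By concavity, $\sum\sigma_i\log(1+h_1(X_i))\ge-1$.

On the event (14), every $|h_1(X_i)|$ is at most $\frac12$. For $|y|\le\frac12$ we have $\log(1+y)\le y-y^2/4$, so
$$\tfrac14\sum\sigma_ih_1(X_i)^2\le1+\sum\sigma_ih_1(X_i).$$
Since $\int h_1f_0=0$, we have $|\int_{|x|\le x_m}vf_0|\le2m^{-2}$. Replacing $h_1$ by $v$ gives $m\|v\|^2/64\le|S|\,\|v\|+2$. Therefore, on (14),
$$\min(\|h\|^2,m^{-1/2})\le C(|S|^2/m^2+1/m).$$
The two bounds on $S$, together with $\|h\|\le C$, now yield $E\|h\|^2\le C\ell(m)/m$.

*Step 3: the rule.* Let $F=\|\delta_R-\delta_*\|^2$. The difference $\delta_R-\delta_*$ equals $h'/(1+h)$ and is bounded by $2A$. Separating the cases $|h|\le\frac12$ and $|h|>\frac12$ gives $F\le4\|h'\|^2+16A^2\|h\|^2$.

With $g=M_{\hat G_R}-M_0$, we have $h'=g'/M_0-h\delta_*$. Lemma 2 gives $F\le C\ell(m)\|h\|^2+C/m$. Hence $mEF\le C\ell(m)^2$.

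*Step 4: the other half.* Put $T_j(x)=\sum(\frac12-\sigma_i)\mu_i^j\phi(x-\mu_i)$ for $j=0,1$. By (2), the sum in the lemma equals
$$\frac m2F+\int(\delta_R-\delta_*)\{(\delta_R+\delta_*)T_0-2T_1\}.$$
Independence of the coins gives $ET_j(x)^2\le Cmf_0(x)\max_{|u|\le A}\phi(x-u)$, so $E\int T_j^2/f_0\le Cm$. By Cauchy–Schwarz, the integral has expectation at most $C(mEF)^{1/2}\le C\ell(m)$. ∎

**Lemma 4.** *For each $\mu\in[-A,A]^n$ there are numbers $z_R\ge0$ with $\sum_R\pi_Re^{z_R}\le2$ such that Algorithm 2 satisfies*
$$\operatorname{Reg}(R)\le C\ell(|R|)^2+C\ell(m_R)\,(|R|/m_R+z_R)\qquad\text{for all }R\in\mathcal R .$$

*Proof.* Consider the step at $i\in I_0$. Let $E_i$ condition on the coins, the data in $I_1$ and the earlier data in $I_0$. Put $\Delta_R=\bar\delta-\delta_R$, $v=\sum p_RE_i\Delta_R^2$ and
$$Y_R=U(\bar\delta,X_i)-U(\delta_R,X_i)=\Delta_R(\bar\delta+\delta_R-2X_i)+2\Delta_R',$$
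with all functions evaluated at $X_i$. Then $\sum p_RE_iY_R=-v$. By Stein's identity, $E_iY_R=r(\bar\delta,\mu_i)-r(\delta_R,\mu_i)$.

Gaussian integration by parts gives $E_i\epsilon_i^2\Delta_R^2\le2E_i\Delta_R^2+4E_i\Delta_R'^2$. By convexity, $\Delta_R'^2\le\sum_{P}p_{P}(\delta_{P}'-\delta_R')^2$. Also $\sum_Pp_PE_i(\delta_P-\delta_R)^2=E_i\Delta_R^2+v$. So (13) gives
$$E_iY_R^2\le C\ell(m_R)(E_i\Delta_R^2+v)+C/m_R .$$

Next, $|Y_R|\le C(1+|X_i|)$. For small $c_1$ we thus have $\eta_R|Y_R|\le1$ when $|X_i|\le\ell(m_R)$, and $\eta_R|Y_R|\le|X_i|$ otherwise. The latter event contributes at most $Ce^{-\ell(m_R)^2/4}\le C/m_R$ to $E_i(e^{\eta_RY_R}-1-\eta_RY_R)$. Consequently, for small $c_1$,
$$E_ie^{\eta_RY_R}\le1+a_R+C/m_R,\qquad a_R=\eta_R\{E_iY_R+\tfrac12(E_i\Delta_R^2+v)\},\qquad|a_R|\le\tfrac12 .$$
For large $C_1$, the right side is at most $(1+a_R)e^{C_1/m_R}$.

Because $p_R\propto\eta_RW_R$, the sum of $W_Ra_R$ over the active regions is a multiple of $-v+v=0$. So $\sum_RW_R$ is a supermartingale starting from at most 1. Put $y_R=E\sum_{i\in R\cap I_0}Y_{R,i}$. Jensen's inequality gives
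$$\sum_R\pi_R\exp(\eta_Ry_R-C_1|R|/m_R)\le1 .$$
Let $z_R$ be the positive part of the exponent. By Lemma 3 and the symmetry of the two halves, $\operatorname{Reg}(R)\le2y_R+C\ell(|R|)^2$. This is the claim. ∎

*Upper bounds in Theorem 3.* Take $\pi_R=1/|\mathcal R|$, so that $z_R\le\log(2|\mathcal R|)$. For part i, take $m_R=n/\log M$. For part ii, take $m_R=n/V$ and use the bound $|\mathcal R|\le(en/V)^V$ (Sauer 1972). ∎

*Upper bounds in Theorem 4.* Summing over corners and side lengths gives $\sum_R|R|^{-2}\le2^dn$, so $\sum\pi_R\le1$. The bound for a single rectangle follows from $z_R\le\log(2/\pi_R)\le C\log n$.

Fix $\mathcal P\in\mathbb P_k$ and put $m=n/k$. For $y>0$ we have $z\le\log y+e^z/y$. Take $y=m|R|^3$ and use $\ell(|R|)\le3|R|$ to obtain
$$\sum_{R\in\mathcal P}\ell(|R|)z_R\le\sum_{R\in\mathcal P}\ell(|R|)\log(m|R|^3)+\frac{Cn}m\sum_R\pi_Re^{z_R}.$$
The last term is at most $Ck$. By Lemma 4,
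$$\sum_{R\in\mathcal P}\operatorname{Reg}(R)\le Ck+C\sum_{R\in\mathcal P}\ell(|R|)\log(em|R|).$$
Put $s_R=1+|R|/m$, so that $\sum_{\mathcal P}s_R\le2k$. Each summand on the right is at most $2\ell(m)\log(em)(1+\log s_R)^2\le C\ell(m)\log(em)\,s_R$. Summing completes the proof. ∎

## Appendix C. Proofs of the lower bounds

Consider the construction of section 6, allowing additional coordinates with prior $G_0$. Write
$$h=f_{G_1}/f_{G_0}-1,\qquad\Delta=\delta_{G_1}-\delta_{G_0},\qquad F=\int\Delta^2f_{G_1}.$$
Expectations in this appendix include the prior, and $L$ is the loss over all coordinates of the construction.

**Lemma 5.** *Suppose $\int(1+h)^{5/4}f_{G_0}\le1+\alpha$ and $b\alpha\le\frac18\log J$. Then every estimator satisfies*
$$EL(\hat\mu)\ge EL(\delta_{G_0})-CJ^{-1/32}(bF+\sup\Delta^2),$$
*with an absolute constant $C$.*

*Proof.* Let $j^*$ be the chosen block and $\lambda_j$ the likelihood ratio of block $j$. The posterior probability of block $j$ is $q_j=\lambda_j/\sum_l\lambda_l$. In that block, $E(\mu_i\mid X)=\delta_{G_0}(X_i)+q_j\Delta(X_i)$. Let $S_j$ be the sum of $\Delta(X_i)^2$ over the block. The Bayes risk is
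$$EL(\delta_{G_0})-E\sum_jq_j^2S_j=EL(\delta_{G_0})-E\,q_{j^*}S_{j^*}.$$

We have $E\lambda_{j^*}^{1/4}\le(1+\alpha)^b\le J^{1/8}$, so $P(\lambda_{j^*}>J^{3/4})\le J^{-1/16}$. Given $j^*$, the variables $\lambda_j1\{\lambda_j\le J^{3/4}\}$ for $j\ne j^*$ are independent. Each has mean at least $1-J^{-1/16}$ and variance at most $J^{3/4}$.

By Chebyshev's inequality, $P(\sum_l\lambda_l<J/2)\le CJ^{-1/4}$. Thus $Eq_{j^*}^2\le CJ^{-1/16}$. Also $ES_{j^*}^2\le(bF+\sup\Delta^2)^2$. The lemma follows by Cauchy–Schwarz. ∎

We order a $d$-dimensional array lexicographically. An interval in this order is a disjoint union of at most $2d-1$ rectangles.

*Proof of Theorem 2(ii).* Use the priors of section 6.1, so that $\delta_{G_0}=0$. With $y=x-t$,
$$h=4e^{ay}-w,\qquad\phi(x)\le\phi(t)e^{-3ay/2},\qquad w\phi(x-a)\le4\phi(t)e^{-ay/2}.$$
For $h\ge-1$ we have $(1+h)^{5/4}\le1+\frac54h+C\min(h^2,|h|^{5/4})$. Use $h^2$ for $y<0$ and $|h|^{5/4}$ for $y\ge0$. Since $w^2=o(\phi(t)/a)$, the first condition of Lemma 5 holds with $\alpha=C\phi(t)/a$.

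Take $b=\lfloor\log n/(16\alpha)\rfloor=n^{9/32+o(1)}$ and $J=\lfloor n/b\rfloor\ge\sqrt n$. Then the second condition holds too.

Next, $0\le\Delta\le a\min(1,8e^{ay})$ and $\Delta f_{G_1}=aw\phi(x-a)$. Hence $F\le Ca\phi(t)$ and $bF\le C(\log n)^2$. By Lemma 5, no estimator improves on the zero estimate by more than $o(1)$.

Under $G_1$, hard thresholding at $t$ improves on zero by
$$wE\big[(a^2-\epsilon^2)1\{|a+\epsilon|>t\}\big]-(1-w)E\big[\epsilon^21\{|\epsilon|>t\}\big]=(6-3+o(1))\,a\phi(t)$$
per observation. Here we used Mills' ratio and $w\phi(a/2)=4\phi(t)$. Over the chosen block, the improvement is at least $c(\log n)^2$. Outside it, hard thresholding at $6\sqrt{\log n}$ has total risk $o(1)$.

The block and its complement split into at most $6d-3$ rectangles. On average over the prior, the excess risks on these rectangles sum to at least $c(\log n)^2$. So for some $\mu$ one of them is at least $(c/d)(\log n)^2$. ∎

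**Lemma 6.** *There are constants $J_0,b_0$, depending on $A$, with the following property. If $J\ge J_0$ and $b\ge\max(b_0,(\log J)^2)$, then there are priors $G_0,G_1$ on $[-A,A]$ for which every estimator has Bayes risk at least $c\,\ell(b)\log J$ above that of using $\delta_{G_1}$ in the chosen block and $\delta_{G_0}$ elsewhere.*

*Proof.* Use section 6.2, with $D$ the largest odd integer not exceeding $\ell(b)/4$. Put $H(x)=\tanh^D(Ax/D)$. Integrating over $[\sqrt D,\sqrt D+1]$ gives, for large $b$,
$$\int H^2f_{G_0}\ge(c/D)^D\ge b^{-1/2}.$$
We can therefore choose $\tau\le1$ so that $\int h^2f_{G_0}=\alpha:=(\log J)/(8b)$. By Jensen's inequality, Lemma 5 applies.

Since $|H(x)|\le(A|x|/D)^D$ and $\int x^{4D}f_{G_0}\le(CD)^{2D}$,
$$\int_{|x|>K\sqrt D}H^2f_{G_0}\le\{C/(K^2D)\}^D .$$
For a large constant $K$, this is at most half of $\int H^2f_{G_0}$. For $0<|x|\le K\sqrt D$,
$$|H'(x)|=\frac{2A|H(x)|}{|\sinh(2Ax/D)|}\ge c\sqrt D\,|H(x)| .$$
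As $|h|\le1$, it follows that $F=\int h'^2(1+h)^{-1}f_{G_0}\ge cD\alpha$. Thus $bF\ge c\,\ell(b)\log J$.

Using $\delta_{G_1}$ in the chosen block improves on $\delta_{G_0}$ by exactly $bF$. By Lemma 5, no estimator improves on it by more than $bF/2$ once $J_0$ is large. ∎

Now place $q$ independent copies of this construction side by side, and give any remaining coordinates the prior $G_0$. Bayes risks add over independent copies. Consider any partition, depending on the chosen blocks, in which all coordinates of a part have the same prior. On each part $R$, the rule $\delta_{G_R}$ is at least as good as the Bayes rule of that prior. Hence, for every estimator, the sum of the regrets over the parts has prior mean at least
$$c\,q\,\ell(b)\log J . \tag{15}$$

*Lower bound in Theorem 4.* For a large constant $m_0$, take
$$q=\min\{\lfloor k/(6d-3)\rfloor,\lfloor n/m_0\rfloor\}\asymp k,\qquad b=J=\lfloor\sqrt{n/q}\rfloor .$$
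The chosen blocks and the gaps around them form at most $3q$ intervals, and hence at most $k$ rectangles. Now (15) is the required bound. ∎

*Lower bound in Theorem 3(i).* The term $\ell(n)^2$ comes from (3). It dominates the other term if $M<2J_0$. Otherwise, enlarge $b_0$ to at least $(\log J_0)^2$, take $J_0$ and $b_0$ to be integers, and set
$$J=J_0,\qquad q=\min\left\{\left\lfloor\frac{\log(M/2)}{\log J_0}\right\rfloor,\left\lfloor\frac n{J_0b_0}\right\rfloor\right\}\asymp\log M,\qquad b=\left\lfloor\frac n{qJ_0}\right\rfloor .$$
Let $\mathcal R$ contain every union of one block from each copy, together with the complements of these unions. Then $|\mathcal R|\le2J_0^q\le M$. Apply (15) to the union of the chosen blocks and its complement. This gives $2\rho(\mathcal R)\ge c\,\ell(n/\log M)\log M$. ∎

*Lower bound in Theorem 3(ii).* Let $S$ be a shattered set of size $V$. Draw the $\mu_i$ independently and uniformly from $\{-A,A\}$, and draw an independent uniform sign $s$. Choose $R\in\mathcal R$, as a function of $s$ and $(\mu_i)_{i\in S}$, with
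$$R\cap S=\{i\in S:\mu_i=sA\}.$$
The Bayes rule $\delta_*(x)=A\tanh(Ax)$ has the same risk $r_*$ at $A$ and at $-A$.

For $i\in S$, the event $i\in R$ is independent of $(\mu,X)$. For $i\notin S$, it is determined by variables that carry no information on $(\mu_i,X_i)$. In both cases
$$E\big[(\hat\mu_i-\mu_i)^21\{i\in R\}\big]\ge r_*P(i\in R).$$
So $EL_R(\hat\mu)\ge r_*E|R|$.

Put $\beta=A-E\delta_*(A+\epsilon)>0$ and $Z=\sum_{i\in R}\mu_i/A$. Given $\mu$ and $R$, the rule $\delta_*+\tau$ has risk $r_*|R|+\tau^2|R|-2\tau\beta Z$ on $R$. At $\tau=\beta Z/n$, this is at most $r_*|R|-\beta^2Z^2/n$. Finally, $EZ^2\ge(E\,sZ)^2=V^2/4$. Therefore $\rho(\mathcal R)\ge\beta^2V^2/(4n)$. ∎
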